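# A SARD THEOREM FOR QUASI-VARIATIONAL INEQUALITIES WITH CONVEXLY PARAMETRIZED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study quasi-variational inequalities in a separable Hilbert space with a lipschitzian, strongly monotone operator and the constraint set $K(x+\Phi(y))$. Here $x$ is a sequence of parameters, and $K$ has a convex graph and coordinatewise Lipschitz moduli with summable square roots. No smoothness, polyhedricity or order structure is assumed. If the bounds and Lipschitz moduli of the components $\Phi_j$ are $O(\exp(-j^\gamma))$ for some $\gamma>0$, then for almost every $x$ the number of solutions is finite and odd. Each solution persists under perturbations, obeys a Lipschitz estimate at $x$ and is directionally differentiable. The coupling $\Phi$ need not be small. If these bounds and moduli merely have a finite sum $\alpha$, the solution is unique outside a parameter set of measure $O(\alpha^2)$. Both results apply to gradient constraints with a mollified state-dependent bound. Convexity of the graph cannot be dropped: for the constraint $K(x+y)$ in $\mathbb R^m$, with $K$ compact-valued, lipschitzian and paraconvex of order $s\in[1,2)$, the sharp bound for the Hausdorff dimension of almost every solution set is $(m-1)(1-s/2)$.*

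Keywords: Quasi-variational inequalities, Sard theorem, sensitivity analysis, gradient constraints.

## INTRODUCTION

In a quasi-variational inequality (QVI) the constraint set moves with the unknown, and even a strongly monotone problem may have a continuum of solutions. Outrata [18] proved local uniqueness, Lipschitz continuity and directional differentiability for finite-dimensional QVI's with smooth constraints, under a linear independence and a nonsingularity condition. He closed by asking for a theory that does not rest on local uniqueness. Criteria for weaker stability properties were later given in [15, 4, 22]. These are tests at a given solution. They do not tell how often the tests are passed, or how large the solution set can be otherwise.

In infinite dimensions less is known. Uniqueness is usually obtained by assuming that the projection onto the moving set is lipschitzian with a small modulus [17, 16]. For sets which are merely lipschitzian in the Hausdorff metric, only a Hölder estimate with exponent $1/2$ is available. The differentiability results of [3, 5] use the order structure of obstacle problems. For gradient constraints, the uniqueness results known to us concern bounds which depend on the state through a single scalar factor, cf. [11, 12].

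Generic statements are known for smooth and for semialgebraic finite-dimensional problems [7, 8]. The Sard theorems of Smale [21], of Shannon [20] and on Wiener space [23] require differentiable or lipschitzian maps, which the fixed-point formulation of a QVI does not provide.

This paper has three aims:

(i) to prove that, for constraint maps with a convex graph and a coupling of summable size $\alpha$, uniqueness fails only on a parameter set of measure $O(\alpha^2)$ (Theorem 2.3);

(ii) to prove that, for a coupling of any size whose components decay like $\exp(-j^\gamma)$, almost every parameter is regular in the sense of Definition 1 (Theorem 3.1, the main result);

(iii) to find the sharp dimension bound for almost all solution sets in $\mathbb R^m$ when convexity of the graph is relaxed to paraconvexity (Theorem 4.1).

Two of our tools are classical. One is Minty's parametrization of a monotone map [14], which underlies the differentiability theory in [13, 2]. The other is Lipschitz truncation by maximal functions [1]. With finitely many parameters, (ii) follows quickly from Minty's parametrization and the area formula. With infinitely many, we apply the first tool to $n$ parameters and the second to all the others. This reduces the QVI to a *multivalued* equation in $\mathbb R^n$. The main step is to estimate the image of its bad set with a loss that is only quasi-polynomial in $n$.

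We use freely Rademacher's theorem, the area formula [10], the one-dimensional maximal inequality, the measurability of analytic sets and the Leray–Schauder degree [6].

DEFINITION 1: Let $S$ map bounded sequences to subsets of a Hilbert space $V$. A parameter $x$ is *regular* if $S(x)=\{y_1,\dots,y_r\}$ with $r$ odd, and there are $C,\delta>0$, disjoint neighbourhoods $U_i$ of $y_i$ and bounded linear operators $A_i:\ell^2\to V$ such that

(a) for $h\in\ell^2$ with $|h|\le\delta$, one has $S(x+h)\subset\bigcup_iU_i$ and
$$\emptyset\ne S(x+h)\cap U_i\subset y_i+C|h|\,\mathbb B ;$$

(b) for each $h\in\ell^2$, one has $S(x+th)\cap U_i\subset y_i+tA_ih+o(t)\mathbb B$ as $t\downarrow0$.

DEFINITION 2 (cf. [19]): A multifunction $K$ on a convex subset of $\mathbb R^m$ is *paraconvex of order $s$* with constant $L$ if, for all $\theta,\theta'$ and $t\in[0,1]$,
$$tK(\theta)+(1-t)K(\theta')\subset K(t\theta+(1-t)\theta')+Lt(1-t)|\theta-\theta'|^s\,\mathbb B .$$

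We write $\|\cdot\|$ for the norm of $V$, $|\cdot|$ for the norm of $\ell^2$ or $\mathbb R^n$, $\mathbb B$ for the closed unit ball and $e_j$ for the unit sequences. The cube $Q=[0,1]^{\mathbb N}$ carries the product $P$ of Lebesgue measures. Products of compact intervals carry the product topology.

## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $V$ be a separable real Hilbert space and let $F:V\to V$ be lipschitzian and strongly monotone. After scaling $F$,
$$\langle F(y)-F(z),y-z\rangle\ge\|y-z\|^2,\qquad \|F(y)-F(z)\|\le\Lambda\|y-z\|,\qquad\Lambda\ge1.\tag{1.1}$$
We denote by $S(x)$ the solution set of the QVI: find $y\in K(x+\Phi(y))$ such that
$$\langle F(y),z-y\rangle\ge0\quad\text{for all }z\in K(x+\Phi(y)).\tag{1.2}$$
The following assumptions hold throughout Sections 1–3.

(A1) $K$ is defined on a bounded convex set $\Theta\subset\ell^\infty$ and has nonempty closed values and a convex graph. There are $l_j>0$ with $\sum\sqrt{l_j}<\infty$ such that
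$$\operatorname{dist}(z,K(\theta'))\le\sum_jl_j|\theta_j-\theta'_j|\quad\text{for }\theta,\theta'\in\Theta,\ z\in K(\theta).$$

(A2) Each component $\Phi_j:V\to\mathbb R$ is bounded in absolute value by $a_j>0$ and lipschitzian with modulus $a_j$, where $\alpha=\sum a_j<\infty$. Moreover, $x+\Phi(V)\subset\Theta$ for all $x$ in an $\ell^\infty$-neighbourhood of $Q$.

Problems with finitely many parameters are included, since $K$ may ignore the remaining ones. Exceptional parameters occur even then. For $V=\mathbb R$, $F(y)=y-2$, $K(\theta)=(-\infty,\theta_1]$ and $\Phi_1(y)=\max\{-1,\min\{y,1\}\}$, every $y\in[-1,1]$ is a solution at $x_1=0$.

*Remark*: One may replace $F(y)$ by $F(y)-\sum\theta_jf_j$, where $\theta=x+\Phi(y)$ and $\sum\|f_j\|^{1/2}<\infty$. It suffices to work in $V\times V$ with the sets $K(\theta)\times\{\sum\theta_jf_j\}$ and the operator $(y,w)\mapsto2(F(y)-w,w)$. In this way the results extend to certain nonmonotone operators.

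We first remove the constraint by an exact penalty. By (A1), all sets $K(\theta)$ meet one bounded set. By (1.1), the solutions $y$ of the variational inequalities over the fixed sets $K(\theta)$, $\theta\in\Theta$, therefore satisfy $\|F(y)\|\le M$ for some $M>0$. For $\theta\in\ell^\infty$ and $z\in V$ put
$$\varphi(\theta,z)=M\inf\Big\{\sum_jl_j|\theta_j-\theta_j'|+\|z-z'\|\ \Big|\ \theta'\in\Theta,\ z'\in K(\theta')\Big\}.$$
This function is convex, and lipschitzian in $z$. With $L_j=Ml_j$,
$$|\varphi(\theta,z)-\varphi(\theta',z)|\le\sum_jL_j|\theta_j-\theta'_j|,\qquad b:=\sum_j\sqrt{L_j}<\infty.\tag{1.3}$$
For a *tilt* $p\in V$, let $Y(\theta,p)$ be the unique solution of
$$p\in F(y)+\partial_z\varphi(\theta,y),\tag{1.4}$$
and write $Y(\theta)=Y(\theta,0)$. The map $Y(\theta,\cdot)$ is nonexpansive.

For $\theta\in\Theta$ one has $\varphi(\theta,\cdot)=M\operatorname{dist}(\cdot,K(\theta))$, so $Y(\theta)$ is the solution over $K(\theta)$. Thus (1.2) is equivalent to
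$$y=Y(\theta),\qquad\theta=x+\Phi(Y(\theta)).\tag{1.5}$$
We use (1.5) to define $S$ on all of $\ell^\infty$. From now on only (1.1), the stated properties of $\varphi$ and the bounds $a_j$ are needed.

PROPOSITION 1.1: *Let $y=Y(\theta,p)$. There is a sequence $T$ with $|T_j|\le L_j$, called a multiplier at $(\theta,p)$, such that*
$$\varphi(\theta',z)\ge\varphi(\theta,y)+\langle T,\theta'-\theta\rangle+\langle p-F(y),z-y\rangle\quad\text{for all }\theta',z.\tag{1.6}$$
*If $T,T'$ are multipliers at $(\theta,p)$ and $(\theta',p)$, then*
$$\|Y(\theta,p)-Y(\theta',p)\|^2\le\langle T-T',\theta-\theta'\rangle\le2\sum_jL_j|\theta_j-\theta_j'|.\tag{1.7}$$

*Proof*: Consider the convex function $\theta'\mapsto\inf_z\{\varphi(\theta',z)-\langle p-F(y),z\rangle\}$. At $\theta$ the infimum is attained at $y$. By (1.3), the function is everywhere finite and has Lipschitz modulus one in the norm $\sum L_j|\theta_j|$. Any subgradient at $\theta$ for this norm is a multiplier. Adding two inequalities (1.6) and using (1.1) gives (1.7). □

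In particular, $Y$ is continuous when $\theta$ ranges over a cube $[-R,R]^{\mathbb N}$, and the multiplier map has a closed graph there.

## 2. STABLE POINTS AND UNIQUENESS

We call $\theta^0$ a *$\lambda$-stable point* for the tilt $p^0$ if, for all $h,h'\in\ell^2$ and $p\in V$,
$$\|Y(\theta^0+h,p)-Y(\theta^0+h',p)\|^2\le\lambda|h-h'|\,\big(\|p-p^0\|+\lambda|h|+\lambda|h'|\big).\tag{2.1}$$
For $\theta^0$ in a cube, this is a closed condition on $(\theta^0,p^0)$. It implies
$$\|Y(\theta^0+h,p)-Y(\theta^0,p^0)\|\le\|p-p^0\|+\lambda|h|.\tag{2.2}$$
Since $p^0$ can be absorbed into $F$ without changing (1.1), we take $p^0=0$ in this section.

Define
$$M_j(\theta)=\sup\frac{T'_j-T_j}{t},$$
where the supremum runs over all $t\neq0$ and all multipliers $T$ at $\theta$ and $T'$ at $\theta+te_j$. On each cube the sets $\{M_j>c\}$ are $\sigma$-compact, hence measurable.

By (1.7), on a line parallel to $e_j$ every selection of $T_j$ is nondecreasing, with variation at most $2L_j$. On this line $M_j$ is bounded by the uncentred maximal function of the corresponding Stieltjes measure. Consequently,
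$$\operatorname{vol}\{t\in\mathbb R\mid M_j(\theta+te_j)>c\}\le4L_j/c.\tag{2.3}$$
The next statement turns this information on lines into an estimate in all directions.

PROPOSITION 2.1: *If $\mu>0$ and $\sum_jM_j(\theta^0)\le\mu^2$, then $\theta^0$ is $10\Lambda\mu$-stable.*

*Proof*: Let $y^0=Y(\theta^0)$ and let $T^0$ be a multiplier. The function
$$D(h,z)=\varphi(\theta^0+h,z)-\varphi(\theta^0,y^0)-\langle T^0,h\rangle+\langle F(y^0),z-y^0\rangle$$
is convex and nonnegative. For $z=Y(\theta^0+te_j)$, inequality (1.6) at $\theta^0+te_j$ and (1.1) give
$$D(te_j,z)+\|z-y^0\|^2\le M_j(\theta^0)\,t^2 .$$
A finitely supported $h\ne0$ is the convex combination of the points $(|h|^2/h_j)e_j$, $h_j\neq 0$, with the weights $h_j^2/|h|^2$. The same combination of the corresponding solutions is a point $z_h$ with
$$D(h,z_h)+\|z_h-y^0\|^2\le\mu^2|h|^2.\tag{2.4}$$
For $h=0$ take $z_0=y^0$.

Let $h,k$ be finitely supported, let $y=Y(\theta^0+h,p)$ have the multiplier $T$, and put $z=z_{h+k}$, $e=\|y-y^0\|$, $\zeta=\|z-y^0\|$. From (1.6) and $D(h,y)\ge0$,
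$$\begin{aligned}
\langle T-T^0,k\rangle&\le D(h+k,z)+\langle F(y)-F(y^0)-p,\,z-y\rangle\\
&\le D(h+k,z)+\Lambda e\zeta-e^2+\|p\|(e+\zeta)\\
&\le D(h+k,z)+\Lambda^2\zeta^2+\|p\|^2\\
&\le\Lambda^2\mu^2|h+k|^2+\|p\|^2.
\end{aligned}$$
If $|k|=\rho>|h|+\|p\|/(\Lambda\mu)$, the last expression is at most $5\Lambda^2\mu^2\rho^2$. Taking the supremum over such $k$ and decreasing $\rho$, we obtain
$$|T-T^0|\le5\Lambda\mu\,(\Lambda\mu|h|+\|p\|).$$
Apply this to $h$ and $h'$ and use the first inequality in (1.7). This yields (2.1) for finitely supported $h,h'$, and by continuity for all $h,h'\in\ell^2$. □

Most points are thus stable. The solution of (1.5) is not a freely chosen point, however, so we must still show that it usually falls among them.

PROPOSITION 2.2: *Let $0<\lambda\le1/\alpha$ and $c_0=400\Lambda^2b^2$. For all $x\in Q$ outside a set of measure at most $c_0e^{1+2\alpha}\lambda^{-2}$, equation (1.5) has a $\lambda$-stable solution $\theta$.*

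*Proof*: Put $\mu=\lambda/(10\Lambda)$. At a point which is not $\lambda$-stable, Proposition 2.1 gives an index $j$ with $M_j>\mu^2\sqrt{L_j}/b$. Fix $N$. By (2.3) and Fubini's theorem, such points occupy in
$$\prod_{j\le N}[-a_j,1+a_j]\times\prod_{j>N}[0,1]$$
a set of product measure at most $e^{2\alpha}\sum_j4b\sqrt{L_j}/\mu^2=c_0e^{2\alpha}\lambda^{-2}$.

Freeze $\theta_j=x_j$ for $j>N$ and regard $\theta$ as a point of $\mathbb R^N$. By (2.2), $\Phi_j\circ Y$ has Lipschitz modulus $\lambda a_j$ on the stable points. Extend it to a function $\Psi_j$ on $\mathbb R^N$ with the same modulus and with $|\Psi_j|\le a_j$.

By Brouwer's theorem, the image of $\prod_{j\le N}[-a_j,1+a_j]$ under $\theta\mapsto\theta-\Psi(\theta)$ contains $[0,1]^N$. By Hadamard's inequality, the Jacobian of this map is at most $\prod(1+\lambda a_j)\le e$ in absolute value. Apply the area formula to the unstable points and integrate over the frozen coordinates. We find that, for $x$ in a set of measure at least $1-c_0e^{1+2\alpha}\lambda^{-2}$, there is a stable point $\theta^N$ with
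$$\theta^N_j=x_j+\Phi_j(Y(\theta^N))\quad(j\le N),\qquad\theta_j^N=x_j\quad(j>N).$$
The same lower bound holds for the measure of those $x$ for which this happens for infinitely many $N$. For such $x$, any cluster point of $(\theta^N)$ is stable and solves (1.5). □

THEOREM 2.3: *Assume (1.1), (A1) and (A2). There is a constant $C$, depending only on $F$ and $K$, with the following property. For all $x\in Q$ outside a set of measure at most $C\alpha^2$, the QVI (1.2) has exactly one solution $\bar y$, and the iteration $y^{k+1}=Y(x+\Phi(y^k))$ satisfies $\|y^k-\bar y\|\le2^{-k}\|y^0-\bar y\|$ for every $y^0\in V$.*

*Proof*: Taking $C\ge1$, we may assume $\alpha\le1$. Apply Proposition 2.2 with $\lambda=1/(2\alpha)$, and let $\bar y$ correspond to the stable solution. By (2.2), for every $y\in V$,
$$\|Y(x+\Phi(y))-\bar y\|\le\lambda|\Phi(y)-\Phi(\bar y)|\le\tfrac12\|y-\bar y\|.\qquad\square$$

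## 3. THE SARD THEOREM

We now allow a coupling of any size, under a decay condition:

(A3) $a_j\le A\exp(-j^\gamma)$ for some $A,\gamma>0$.

THEOREM 3.1: *Under (1.1) and (A1)–(A3), $P$-almost every $x\in Q$ is a regular parameter of the QVI (1.2).*

We may assume equality in (A3). For a large integer $n$, split each sequence into its first $n$ terms and the rest, writing $x=(x_\le,x_>)$, $\Phi=(\Phi_\le,\Phi_>)$ and $\theta=(u,\tau)$.

We treat $u$ as an additional unknown. For $\xi\in\mathbb R^n$, let $W(\xi,\tau)=(y,u)\in V\times\mathbb R^n$ solve
$$(0,\xi)\in(F(y),u)+\partial_{(y,u)}\varphi((u,\tau),y).\tag{3.1}$$
This is a problem of the form (1.4) in $V\times\mathbb R^n$, with parameter $\tau$ and tilt $(0,\xi)$. Section 2 applies to it with the same $\Lambda$ and $b$.

Relation (3.1) implies $y=Y((u,\tau))$ and $|\xi_j-u_j|\le L_j$. Conversely, let $y=Y((u,\tau))$. Then the set of $\xi$ satisfying (3.1) is convex, and it contains $u+T_\le$ for every multiplier $T$.

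Put
$$\alpha_n=\sum_{j>n}a_j,\qquad\kappa=\frac1{n^4\max\{24,4b^2\}},\qquad\lambda=\frac\kappa{\alpha_n},$$
and let $n\ge2$ be so large that $\lambda\ge1$. For fixed $x_>$, and with $(y,u)=W(\xi,\tau)$, define
$$\begin{aligned}
Z&=\{(\xi,\tau)\mid\tau=x_>+\Phi_>(y)\},\qquad f(\xi,\tau)=u-\Phi_\le(y),\\
G&=\{\xi\mid(\xi,\tau)\in Z\text{ for some }\tau\text{ which is }\lambda\text{-stable for the tilt }(0,\xi)\}.
\end{aligned}$$
The solutions of the QVI are the vectors $y$ belonging to points of $Z$ with $f=x_\le$. By Schauder's theorem, $Z$ has a point over every $\xi$. The conditions defining $Z$ and $G$ are closed jointly in $x_>$ and the other variables.

Let $\xi^0\in G$, with stable point $\tau^0$, and let $(\xi,\tau)\in Z$. Then $\lambda|\tau-\tau^0|\le\kappa\|W(\xi,\tau)-W(\xi^0,\tau^0)\|$. Together with (2.2), this gives
$$\|W(\xi,\tau)-W(\xi^0,\tau^0)\|\le2|\xi-\xi^0|,\qquad\lambda|\tau-\tau^0|\le2\kappa|\xi-\xi^0|.\tag{3.2}$$
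Hence $Z$ is the graph of a lipschitzian map over $G$. Outside $G$ it may be multivalued.

PROPOSITION 3.2: *Let $E_n$ be the set of $x\in Q$ such that $x_\le=f(\xi,\tau)$ for some $(\xi,\tau)\in Z$ with $\xi\notin G$. With $C$ independent of $n$,*
$$P(E_n)\le C\,n^8\alpha_n^2\prod_{j\le n}(1+na_j).\tag{3.3}$$

*Proof*: The set $E_n$ is $\sigma$-compact. Fix $x_>$ and let $E\subset[0,1]^n$ be the corresponding section. Put
$$d(\xi)=\min\{1,\operatorname{dist}(\xi,G)\},\qquad r(\xi)=d(\xi)/n,$$
with $d=1$ if $G$ is empty. We claim that, for $(\xi,\tau),(\xi^1,\tau^1)\in Z$ with $\xi\notin G$ and $|\xi-\xi^1|\le r(\xi)$,
$$\|W(\xi,\tau)-W(\xi^1,\tau^1)\|\le(1+1/n)\,r(\xi).\tag{3.4}$$
As $W$ is nonexpansive in $\xi$, it suffices to show $\|W(\xi,\tau)-W(\xi,\tau^1)\|^2\le d^2/n^4$, where $d=d(\xi)$.

If $d=1$, then (1.7) bounds this square by $4\sum_{j>n}L_ja_j\le4b^2\alpha_n\le4b^2\kappa\le n^{-4}$.

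If $d<1$, take $\xi^0\in G$ with $|\xi-\xi^0|=d$. By (3.2), $\lambda|\tau-\tau^0|\le2\kappa d$ and $\lambda|\tau^1-\tau^0|\le4\kappa d$. Now (2.1) bounds the square by
$$6\kappa d\,(d+6\kappa d)\le24\kappa d^2\le d^2/n^4.$$
This proves (3.4).

A Vitali covering argument would now cost a factor exponential in $n$, so we use double counting instead. Let $I$ be the $\sigma$-compact set of pairs $(c,\xi^1)\in[0,1]^n\times\mathbb R^n$ such that
$$c=f(\xi,\tau),\quad|\xi-\xi^1|\le r(\xi)\quad\text{for some }(\xi,\tau)\in Z\text{ with }\xi\notin G.$$
For these points $|r(\xi^1)/r(\xi)-1|\le1/n$. Moreover $\xi^1\in B\setminus G$, where
$$B=\prod_{j\le n}\big[-a_j-L_j-\tfrac1n,\ 1+a_j+L_j+\tfrac1n\big].$$
The volume of $B$ is bounded independently of $n$.

We integrate $r(\xi^1)^{-n}$ over $I$ in two orders. For each $c\in E$, the section of $I$ contains a ball $\xi+r(\xi)\mathbb B$, so its contribution is at least $\operatorname{vol}(\mathbb B)/e$. For fixed $\xi^1$, choose $\tau^1$ with $(\xi^1,\tau^1)\in Z$. By (3.4), the section of $I$ lies in
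$$f(\xi^1,\tau^1)+\frac{n+1}{n-1}\,r(\xi^1)\,(\mathbb B+R),\qquad R=\prod_{j\le n}[-a_j,a_j].$$
Since $((n+1)/(n-1))^n\le9$, it follows that
$$\operatorname{vol}(E)\le9e\,\frac{\operatorname{vol}(\mathbb B+R)}{\operatorname{vol}(\mathbb B)}\,\operatorname{vol}(B\setminus G).\tag{3.5}$$

The support function of $\mathbb B+R$ satisfies
$$\Big(|v|+\sum_ja_j|v_j|\Big)^2\le\Big(1+\frac1n\Big)\sum_j(1+n^2a_j^2)\,v_j^2 .$$
Thus $\mathbb B+R$ lies in an ellipsoid of volume at most $\sqrt e\,\prod_{j\le n}(1+na_j)\operatorname{vol}(\mathbb B)$.

Finally, apply Proposition 2.2 to (3.1) with a fixed $\xi$. It shows that the set of $x_>$ for which $\xi\notin G$ has measure at most $c_0e^{1+2\alpha}\lambda^{-2}$. Integrating (3.5) over $x_>$ gives (3.3). □

*Proof of Theorem 3.1*: **Step 1. The exceptional set.** In the product (3.3), at most $(2\log n)^{1/\gamma}$ indices satisfy $j^\gamma\le2\log n$. For all others, $na_j\le Ae^{-j^\gamma/2}$. The product is therefore at most $\exp(C(\log n)^{1+1/\gamma})$, whereas $\alpha_n\le Ce^{-n^\gamma/2}$. So $\sum P(E_n)<\infty$, and almost every $x$ lies outside $E_n$ for all large $n$.

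By (3.2), the quantities $y$, $u$, $\Phi(y)\in\ell^2$ and $f$ are lipschitzian functions of $\xi\in G$. Call $\xi\in G$ *nondegenerate* if it is a density point of $G$, these functions are differentiable at $\xi$ relative to $G$, and the derivative $J$ of $f$ is nonsingular. By Rademacher's theorem and the area formula, $f$ maps the remaining points of $G$ onto a null set in $\mathbb R^n$.

Nondegeneracy is a Borel condition on $(x_>,\xi)$, since differentiability can be tested with a countable dense set of linear maps. The resulting exceptional set of parameters $x$ is thus analytic, and it is null by Fubini's theorem. We conclude that, for almost every $x$ and all large $n$,

$(*)$ every $(\xi,\tau)\in Z$ with $f(\xi,\tau)=x_\le$ has a nondegenerate $\xi\in G$.

**Step 2. Local analysis.** Fix such $x$ and $n$. On $\mathbb R^n\times\ell^2$ define
$$H(\xi,\sigma)=\big(u-\Phi_\le(y)-x_\le,\ \sigma-\Phi_>(y)\big),\qquad(y,u)=W(\xi,x_>+\sigma).$$
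The set $S(x+h)$ consists of the vectors $y$ belonging to solutions of $H=h$. The map $H-\mathrm{id}$ is continuous and has relatively compact range. Hence $H$ is proper and has degree one on large balls.

Let $(\xi^0,\sigma^0)$ be a zero of $H$. By $(*)$, $\xi^0$ is nondegenerate. Let $\Sigma$ be the derivative of $\xi\mapsto\Phi_>(y(\xi))$ at $\xi^0$, and introduce the variables
$$v=\xi-\xi^0,\qquad\eta=\sigma-\sigma^0-\Sigma v.$$
As $\xi^0$ is a density point, there is $\xi^1\in G$ with $|\xi-\xi^1|=o(|v|)$. Estimate (2.2) at the stable point over $\xi^1$ yields
$$\|W(\xi,x_>+\sigma)-(y(\xi^1),u(\xi^1))\|\le\lambda|\eta|+o(|v|).\tag{3.6}$$
Consequently $H=(Jv+R_1,\ \eta+R_2)$, where
$$|R_1|\le(1+\alpha)\lambda|\eta|+o(|v|),\qquad|R_2|\le\kappa|\eta|+o(|v|).$$
Suppose that $v$ is small, $t\in[0,1]$ and $(Jv+tR_1,\eta+tR_2)=h$. Using first the second component and then the first, we get
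$$|\eta|\le2|h_>|+o(|v|),\qquad|v|+|\eta|\le C|h|.\tag{3.7}$$
So the zero is isolated. Its index equals that of the linear map $(v,\sigma-\sigma^0)\mapsto(Jv,\eta)$. This map is an invertible finite-rank perturbation of the identity, and the index is $\pm1$.

It follows that $H$ has a finite, odd number of zeros. The zeros belonging to one solution $y$ form a convex set, hence a single point. Thus $S(x)$ is finite and of odd cardinality.

For small $h$, properness forces all solutions of $H=h$ to lie near the zeros, and the nonzero indices give a solution near each zero. Together with (3.6) and (3.7), this proves (a) of Definition 1.

**Step 3. The derivative.** If $h_>=0$, then (3.7) gives $\eta=o(|h|)$ and $v=J^{-1}h+o(|h|)$. By (3.6),
$$S(x+h)\cap U_i\subset y_i+A_ih+o(|h|)\mathbb B\quad(h\in\mathbb R^n),\qquad A_i=Dy(\xi^0)J^{-1}.\tag{3.8}$$
This holds for every large $n$. By (a), the operators obtained for different $n$ are consistent and uniformly bounded. They define a bounded linear operator $A_i$ on $\ell^2$.

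To reach all directions, let $X_k$ be the set of $x\in Q$ such that $S(x+h)\subset S(x)+k|h|\mathbb B$ whenever $|h|\le1/k$. Its complement is analytic, and by (a) the sets $X_k$ cover almost all of $Q$. By the theorems of Fubini and Lebesgue, almost every $x\in X_k$ is, for every $n$, a density point of $X_k\cap(x+\mathbb R^n)$. We may assume that our $x$ has this property.

Given $h\in\ell^2$, choose $g_t=th_\le+o(t)\in\mathbb R^n$ with $x+g_t\in X_k$. Every $y_t\in S(x+th)\cap U_i$ lies within $kt|h_>|+o(t)$ of a point of $S(x+g_t)$. For small $t$ this point belongs to $U_i$. By (3.8), uniformly in $y_t$,
$$\|y_t-y_i-tA_ih\|\le(k+\|A_i\|)\,t\,|h_>|+o(t).$$
Divide by $t$, let $t\downarrow0$ and then $n\to\infty$. This proves (b). □

EXAMPLE 3.1 (gradient constraints): Let $\Omega\subset(0,1)^d$ be open, let $V=H^1_0(\Omega)$ and let $F$ satisfy (1.1). For instance, $F(y)$ may represent $-\Delta y$ minus a load in $H^{-1}(\Omega)$. Let $(\omega_j)$ be the real trigonometric orthonormal basis on the unit torus, ordered by frequency. Consider the QVI with the constraint
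$$|\nabla z|\le g+\varepsilon\sum_jj^{-3}x_j\omega_j+k*\psi(y)\quad\text{a.e. in }\Omega.\tag{3.9}$$
Here $g\in L^\infty(\Omega)$ and $g\ge3\varepsilon>0$. The function $\psi\ge0$ is bounded and lipschitzian, and $\psi(y)$ is extended by zero to the torus. The kernel $k\ge0$ satisfies $|\hat k(\nu)|\le Ce^{-|\nu|^\beta}$ for some $\beta>0$, as every analytic or Gevrey kernel does.

Put
$$g_\theta=g+\varepsilon\sum_jj^{-3}\theta_j\omega_j,\qquad K(\theta)=\{z\in V\mid|\nabla z|\le g_\theta\},\qquad\Phi_j(y)=\frac{j^3}\varepsilon\int(k*\psi(y))\,\omega_j,$$
and let $\Theta=\{\theta\mid\|\theta\|_\infty\le R,\ g_\theta\ge\varepsilon\}$ with $R$ large. Then (A2) holds, and (A3) holds for any $\gamma<\beta/d$.

The graph of $K$ is convex and bounded. If $z\in K(\theta)$, then $z/(1+\|g_\theta-g_{\theta'}\|_\infty/\varepsilon)\in K(\theta')$. This gives (A1) with $l_j=Cj^{-3}$.

Hence almost every $x$ is regular. This holds in every dimension $d$, for data of any size and for arbitrarily small $\varepsilon$. If $\psi$ is replaced by $t\psi$, Theorem 2.3 gives uniqueness outside a set of measure $O(t^2)$ as $t\downarrow0$.

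## 4. CONSTRAINT MAPS WITH A NONCONVEX GRAPH

Let $V=\mathbb R^m$, $m\ge2$, and let $F$ satisfy (1.1). Let $K$ be defined on an open convex set $O\subset\mathbb R^m$ and have nonempty compact convex values. Denote by $Y(\theta)$ the solution of the variational inequality over $K(\theta)$. The QVI with the constraint set $K(x+y)$ has the solution set
$$S(x)=\{y\mid x+y\in O,\ y=Y(x+y)\}.$$
Every such $K$ which is lipschitzian in the Hausdorff metric is paraconvex of order $1$.

THEOREM 4.1: *Let $1\le s<2$ and $D=(m-1)(1-s/2)$.*

(i) *If $K$ is lipschitzian and paraconvex of order $s$, then $\dim_HS(x)\le D$ for almost every $x\in\mathbb R^m$.*

(ii) *For $F(y)=y$ and $O=(-2,3)^m$ there are such maps $K$, with arbitrarily small Lipschitz and paraconvexity constants, for which $\dim_HS(x)\ge D$ for every $x\in[0,1]^m$.*

*Proof*: (i) The operator $F$ has only one zero. By countable exhaustion, we may therefore restrict $\theta$ to a relatively compact subset of $O$ on which $v(\theta)=-F(Y(\theta))$ is bounded away from zero.

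Let $L$ bound both constants of $K$. The support function $\sigma(\theta,v)$ of $K(\theta)$ has Lipschitz modulus $L|v|$ in $\theta$. At its points of differentiability, Definition 2 gives
$$\sigma(\theta',v)\le\sigma(\theta,v)-\langle T,\theta'-\theta\rangle+L|v||\theta'-\theta|^s,\qquad T=-\nabla_\theta\sigma(\theta,v).$$
By taking limits, such a $T$ with $|T|\le L|v|$ exists at every $\theta$. Choose one, $T(\theta)$, for $v=v(\theta)$. Since $\sigma(\theta,v(\theta))=\langle v(\theta),Y(\theta)\rangle$, adding two of these inequalities gives
$$|\Delta Y|^2\le\langle\Delta T,\Delta\theta\rangle+C|\Delta\theta|^s,\tag{4.1}$$
where $\Delta$ denotes the difference between the values at two points.

For $0<r<1$, sort the points $\theta$ into $O(r^{-m})$ classes according to the grid cube of diameter $r$ which contains $\theta+r^{2-s}T(\theta)$. Within one class, (4.1) implies
$$|\Delta Y|^2+r^{s-2}|\Delta\theta|^2\le r^{s-1}|\Delta\theta|+C|\Delta\theta|^s .$$
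As $s<2$, we get $|\Delta\theta|\le Cr$ and $|\Delta Y|\le Cr^{s/2}$. Further, the Lipschitz continuity of $K$ and the monotonicity of $F$ give
$$-Cr\le\langle v(\theta'),Y(\theta')-Y(\theta)\rangle\le\langle v(\theta),Y(\theta')-Y(\theta)\rangle\le Cr.$$
So $\theta\mapsto\theta-Y(\theta)$ maps each class into a box of volume at most $Cr\cdot r^{(m-1)s/2}$.

Let $N_r(x)$ be the number of these boxes containing $x$. Then $\int N_r\le Cr^{-D}$, and by Fatou's lemma $\liminf r^DN_r(x)<\infty$ along $r=2^{-k}$, for almost every $x$. The part of $S(x)$ under consideration is covered by $N_r(x)$ sets of diameter at most $Cr$. It thus has finite $D$-dimensional Hausdorff measure.

(ii) Put $\beta=s/2$, $r_k=2^{-k^2}$ and
$$w(t)=\eta\sum_{k>k_0}r_k^\beta\sin(t/r_k),\qquad\eta>0.$$
The supremum of $|w|$ and the $\beta$-Hölder constant of $w$ are at most $C\eta$, independently of $k_0$. We claim that, for large $k_0$ and every $c\in\mathbb R$,
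$$\dim_H\{t\mid t=w(c+t)\}\ge1-\beta.\tag{4.2}$$

Let $g_k$ be the function $w(c+t)-t$ with the series cut off after the index $k$, so that $g_{k_0}(t)=-t$. For $k_0$ large and $k\ge k_0$, its Lipschitz modulus is at most $2\eta r_k^{\beta-1}$. Consider an interval of radius $\rho_k=r_{k+1}^\beta r_k^{1-\beta}/4$ centred at a zero of $g_k$. On it $|g_k|\le\eta r_{k+1}^\beta/2$, so $g_{k+1}$ has a zero in every subinterval of length $2\pi r_{k+1}$.

In the middle half of this interval we can therefore choose at least $(r_k/r_{k+1})^{1-\beta}/64$ zeros of $g_{k+1}$, at mutual distances at least $r_{k+1}$. Surround them by intervals of radius $\rho_{k+1}$ and continue. The limit set consists of solutions of $t=w(c+t)$.

Distribute a unit mass by splitting it equally at each step. The intervals of level $k$ then have mass at most $C^kr_k^{1-\beta}$ and are at least $r_k/2$ apart. A set of diameter $\delta\in[r_{k+1}/2,r_k/2)$ thus has mass at most $C^kr_k^{1-\beta}=\delta^{1-\beta-o(1)}$. The mass distribution principle [9] proves (4.2).

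Now fix $\varepsilon>0$. Let $N(\theta)$ be the unit vector with first coordinates $w(\theta_1),\dots,w(\theta_{m-1})$ and a positive last coordinate. For small $\eta$, we have $N_m\ge2/3$ and $|N(\theta)-N(\vartheta)|^2\le2\varepsilon|\theta-\vartheta|^s$. Define
$$K(\theta)=\{z\in3\mathbb B\mid\langle z,N(\vartheta)\rangle\ge1-\varepsilon|\theta-\vartheta|^s\ \text{ for all }\vartheta\in O\}.$$
The identity $\langle N(\theta),N(\vartheta)\rangle=1-|N(\theta)-N(\vartheta)|^2/2$ shows that $N(\theta)\in K(\theta)$. The constraint with $\vartheta=\theta$ shows that $N(\theta)$ is the point of least norm. Hence $Y=N$.

If $z\in3\mathbb B$ violates the constraints by at most $\delta$, then $(z+3\delta e_m)/(1+\delta)$ belongs to $K(\theta)$, and so $\operatorname{dist}(z,K(\theta))\le6\delta$. The functions $q=|\cdot-\vartheta|^s$ are uniformly lipschitzian on $O$ and satisfy
$$tq(\theta)+(1-t)q(\theta')\le q(t\theta+(1-t)\theta')+Ct(1-t)|\theta-\theta'|^s.$$
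Both constants of $K$ are therefore $O(\varepsilon)$.

Finally, $S(x)$ projects onto the product of $m-1$ sets of the form (4.2). The Hausdorff dimension of a product of compact sets is at least the sum of their dimensions [9], so $\dim_HS(x)\ge D$. □

*Remark*: For $s=1$ the theorem says that lipschitzian constraint sets, however slowly they move, can produce solution sets of dimension $(m-1)/2$ for almost every parameter in a cube. Neither Theorem 2.3 nor Theorem 3.1 survives if convexity of the graph is replaced by paraconvexity of an order $s<2$.

## CONCLUSION

For QVI's with convexly parametrized constraints and a rapidly decaying coupling, isolatedness, stability and directional differentiability hold at all solutions for almost every parameter. No linear independence or nonsingularity condition has to be verified.

The results have three limitations. They do not decide whether a prescribed parameter is regular, which remains the task of pointwise criteria such as those in [18, 4]. The Lipschitz estimate is anchored at the reference parameter, and we do not claim that $S(x+h)\cap U_i$ is a singleton. Finally, we do not know whether (A3) can be weakened to summability in Theorem 3.1, and the unmollified constraint $|\nabla z|\le\psi(y)$ is not covered.
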